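# On the Second-Order Cost of Valid Lower Confidence Bands for the Optimal Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ponomarev and Semenova (2024) show that, under a margin assumption with exponent $\delta$, a lower confidence band (LCB) built on a suboptimal policy beats the oracle band by at most order $N^{-(1+\delta)/2}$. This note determines how well a single feasible band can do in that comparison. I assume bounded outcomes, overlap, variances bounded below, and a covariate with a fixed finite number of values, and I compare bands by their medians. Every valid band falls below the oracle by order $(N\log N)^{-(1+\delta)/(2+\delta)}$ at some distribution obeying the margin assumption. This loss is polynomially larger than the gain above. A band tuned to the parameters of the class attains the rate and remains valid under ties. If the band must also cover the welfare of a reported policy, the optimal loss is of order $N^{-(1+\delta)/(2+\delta)}$. For a binary covariate and bands valid under ties, I find the exact constant in both problems.

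Keywords: policy learning, optimal welfare, lower confidence band, margin assumption, second-order efficiency, Bernstein's constant

## 1 Introduction

When the optimal treatment policy is unique, not knowing it has no first-order effect on the efficiency bound for the optimal welfare (Luedtke and van der Laan, 2016). When it is not unique, regular estimators do not exist (Hirano and Porter, 2012), although valid inference is possible, for example by smoothing (Whitehouse, Chen, Austern, and Syrgkanis, 2025). Ponomarev and Semenova (2024), henceforth PS, compare LCBs with an oracle band that knows the optimal policy. They show that a suitable suboptimal policy can give a higher band, and that the margin assumption caps this gain at order $N^{-(1+\delta)/2}$. Which policy is suitable depends on the unknown distribution.

This note asks whether one valid band can keep up with the oracle at that order throughout the margin class. It cannot, even with one binary covariate. For bounded outcomes and finitely many covariate values, the smallest achievable worst-case loss in the median of the band is of order $(N\log N)^{-(1+\delta)/(2+\delta)}$. At $\delta=1$, the gain in PS is at most of order $N^{-1}$, while the unavoidable loss is of order $(N\log N)^{-2/3}$. For a binary covariate I obtain the exact constant. I also solve the problem for bands that certify a reported policy, in the sense of Andrews and Chen (2025); see also Andrews, Kitagawa, and McCloskey (2024). Such bands forfeit the logarithm. I am not aware of earlier second-order minimax results for either problem.

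Several tools come from earlier work. The duality between approximating $|x|$ and pairs of indistinguishable priors is due to Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Cai and Low find Bernstein's constant in the risk of estimating the average absolute value of many bounded normal means, and obtain the rate, without the constant, for unbounded means. An effective sample size of $N\log N$ is familiar from functional estimation on large alphabets (Jiao, Venkat, Han, and Weissman, 2015; Wu and Yang, 2016). In those problems the logarithm comes from averaging over many coordinates. Here it arises from a single rare subgroup. The estimator uses the deconvolution idea of Stefanski and Carroll (1990). The exponent $(1+\delta)/(2+\delta)$ is known from regret bounds (Massart and Nédélec, 2006; Kitagawa and Tetenov, 2018). Those bounds do not constrain an LCB, and the optimal band in fact loses less than the minimax regret.

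Section 2 defines the criterion and Section 3 states the results. Section 4 constructs the bands and Section 5 concludes. The proofs are in Appendix A, and the approximation theory is in Appendix B.

## 2 Setup

### 2.1 Assumptions

The data $(D_i,X_i,Y_i)_{i=1}^N$ are i.i.d. from $P$. The treatment $D\in\{0,1\}$ is unconfounded given $X\in\{1,\dots,J\}$, where $J\ge2$ is fixed. Let $p_j=P(X=j)$ and $\pi(j)=P(D=1\mid X=j)$. Let $m(d,j)$ and $\sigma^2(d,j)$ be the conditional mean and variance of $Y$, and let $\tau(j)=m(1,j)-m(0,j)$.

A policy $G\subseteq\{1,\dots,J\}$ assigns the treatment $d_G(j)=1\{j\in G\}$. Its welfare and efficiency bound are
$$W_G=\sum_jp_j\,m(d_G(j),j),\qquad \sigma_G^2=\mathrm{Var}\big(m(d_G(X),X)\big)+\sum_j\frac{p_j\,\sigma^2(d_G(j),j)}{P(D=d_G(j)\mid X=j)}.$$
The first-best policy is $G^*=\{j:\tau(j)\ge0\}$.

**Assumption 2.1** (Regularity). $|Y|\le1$, $\kappa\le\pi(j)\le1-\kappa$, and $\sigma^2(d,j)\ge\underline\sigma^2$ for all $d,j$. Here $\kappa\in(0,1/2]$ and $\underline\sigma>0$.

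**Assumption 2.2** (Margin). $P(|\tau(X)|<t)\le(t/\eta)^\delta$ for all $t\in[0,\eta)$. Here $\eta,\delta>0$.

Let $\mathcal P$ be the class of data-generating processes (DGPs) obeying Assumption 2.1. It allows ties. Let $\mathcal M\subset\mathcal P$ be the subclass that also obeys Assumption 2.2.

Throughout, I assume $\eta^2/4+\underline\sigma^2<1$. Little is lost: Assumption 2.2 forces $|m(d,j)|\ge\eta/2$ for some $(d,j)$, so $\mathcal M$ is empty when $\eta^2/4+\underline\sigma^2>1$.

Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Write $N_\kappa=\kappa(1-\kappa)N$.

### 2.2 Lower Confidence Bands and Their Cost

A band is a real-valued, possibly randomized statistic $L$. It is *valid* if $P(L\le W_{G^*})\ge1-\alpha$ for all $P\in\mathcal P$.

PS compare the band of a fixed policy $G$ with the oracle through
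$$\Delta_G=N^{-1/2}z(\sigma_{G^*}-\sigma_G)-(W_{G^*}-W_G).$$
For an arbitrary band, define
$$\Delta(L,P)=\mathrm{med}_P(L)-\big(W_{G^*}-N^{-1/2}z\sigma_{G^*}\big),\tag{1}$$
where any median may be used.

This extends their criterion. If $L$ is the sample mean of the efficient score for $W_G$, less $N^{-1/2}z\sigma_G$, then the Berry–Esseen theorem gives $\Delta(L,P)=\Delta_G+O(N^{-1})$. I use a quantile, as do Armstrong and Kolesár (2018), because a valid band can inflate its mean by reporting $1$ with probability $\alpha/2$.

The *cost* of validity over a class $\mathcal Q\subset\mathcal P$ is
$$\mathcal C_N(\mathcal Q)=\inf_{L\text{ valid}}\ \sup_{P\in\mathcal Q}\{-\Delta(L,P)\}.\tag{2}$$

### 2.3 Approximation Constants

Bernstein's constant is
$$\beta_*=\inf\Big\{\sup_{x\in\mathbb R}\big||x|-F(x)\big|:\ F\text{ entire of exponential type at most }1\Big\}.$$
By a theorem of Bernstein, $\beta_*$ is also the limit of $n$ times the error of best degree-$n$ polynomial approximation to $|x|$ on $[-1,1]$ (see Lubinsky, 2007). Its value is $0.280169\ldots$ (Varga and Carpenter, 1985).

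Let $\mathcal A$ be the set of real, even, $C^\infty$ functions $a$ with support in $(-1,1)$ and $a(0)=1$. Define
$$e_a(x)=\frac2\pi\int_0^\infty\frac{(a(\omega)-1)\cos\omega x}{\omega^2}\,d\omega,\quad\text{so that}\quad |x|-e_a(x)=\frac2\pi\int_0^\infty\frac{1-a(\omega)\cos\omega x}{\omega^2}\,d\omega.\tag{3}$$
Thus $e_a$ is the error of a low-frequency approximation to $|x|$. It is continuous and vanishes at infinity. For $b\ge0$ and $\gamma\in(0,1)$, let
$$O_a(b)=\frac12\Big(\sup_{|x|\ge b}e_a(x)-\inf_{x\in\mathbb R}e_a(x)\Big),\qquad \beta(b)=\inf_{a\in\mathcal A}O_a(b),\qquad B_\gamma=\sup_{b>0}b^\gamma\beta(b).$$
Lemma B.2 shows that $\beta(0)=\beta_*$, that $0<B_\gamma<\infty$, and that $B_\gamma\to\beta_*$ as $\gamma\to0$.

## 3 Theoretical Results

In each theorem, the upper and lower bounds agree to leading order when the covariate is binary.

### 3.1 The Cost of a Rare Subgroup

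The first result isolates the mechanism. Suppose that the best treatment is in doubt for only a small share of the population.

**Theorem 1** (Rare subgroup). *Fix $\gamma\in(0,1)$ and let $p_N=N^{-\gamma}$. Define*
$$\mathcal S_N=\{P\in\mathcal P:P(|\tau(X)|<\eta)\le p_N\},\qquad r_N=\beta_*\sqrt{\frac{2p_N}{N_\kappa\log(1/p_N)}}.$$
*Then $(1+o(1))\,r_N\le\mathcal C_N(\mathcal S_N)\le(J-1+o(1))\,r_N$.*

To see where the formula comes from, consider a subgroup of share $p$. A bias of one standard error in its estimated effect moves the overall $t$-statistic by order $\sqrt p$. Its variance changes the law of that statistic only by order $p$. The subgroup's variance can therefore be inflated by almost $p^{-1/2}$ at negligible cost. Inflating it by $e^{T^2}$ reduces the bias by a factor of order $T$. The best choice is $T^2\approx\frac12\log(1/p)$, and the lower bound shows that no other method does better.

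### 3.2 The Cost under the Margin Assumption

**Theorem 2** (Margin class). *Let $\gamma=\delta/(2+\delta)$ and*
$$r_N=B_\gamma\,\eta^{-\gamma}\Big(\frac\gamma2N_\kappa\log N\Big)^{-\frac{1+\delta}{2+\delta}}.$$

*(1) $(1+o(1))\,r_N\le\mathcal C_N(\mathcal M)\le(J-1+o(1))\,r_N$.*

*(2) If coverage in (2) is required only on $\mathcal M$, the cost is still of exact order $(N\log N)^{-(1+\delta)/(2+\delta)}$.*

Theorem 2 of PS gives $\Delta_G\le CN^{-(1+\delta)/2}$ on $\mathcal M$. For every $\delta>0$, the unavoidable loss exceeds that bound by a power of $N$. Part (2) shows that the loss is not caused by insisting on robustness to ties.

The two rates come from different parts of the population. The gain in PS comes from people whose effects are of order $N^{-1/2}$, and their share is at most of order $N^{-\delta/2}$. The loss comes from a subgroup whose effect cannot be signed from its own data. A subgroup of share $p$ has standard error of order $(Np)^{-1/2}$, and Assumption 2.2 lets its effect be as small as $\eta p^{1/\delta}$. These quantities match at the much larger share $p\approx N^{-\gamma}$.

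### 3.3 The Cost of Certifying a Policy

Call $L$ a *certificate* if there is a data-dependent policy $\widehat G$ with $P(L\le W_{\widehat G})\ge1-\alpha$ for all $P\in\mathcal P$. Every certificate is a valid band. Maximizing lower bounds that hold simultaneously over policies produces a certificate, and this is the principle behind the least-favorable band of PS. Let $\mathcal C_N^{\rm cert}$ denote the cost (2) with the infimum restricted to certificates.

**Theorem 3** (Certificates). *Let $\gamma=\delta/(2+\delta)$ and*
$$r_N=\bar B_\gamma\,\eta^{-\gamma}N_\kappa^{-\frac{1+\delta}{2+\delta}},\qquad \bar B_\gamma=\max_{\theta>0}\theta^{1+\gamma}\Phi(-\theta).$$
*Then $(1+o(1))\,r_N\le\mathcal C^{\rm cert}_N(\mathcal M)\le(J-1+o(1))\,r_N$. The upper bound is achieved with the empirical success rule as $\widehat G$. The lower bound holds even if coverage is required only on $\mathcal M$.*

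The function $\theta\Phi(-\theta)$ is the Gaussian regret of the empirical success rule (Hirano and Porter, 2009). For $J=2$, the optimal certificate pays for this regret, and removing the winner's curse adds nothing at leading order. By Theorems 2 and 3, having to name a policy multiplies the cost by order $(\log N)^{(1+\delta)/(2+\delta)}$.

### 3.4 Implications and Open Questions

**Remark 1** (Approximate coverage). The proofs of all three lower bounds allow coverage $1-\alpha-o(N^{1/2}r_N)$. This includes errors of order $N^{-1/2}$. A procedure that is only asymptotically valid can escape a bound only by undercovering by an amount that is not $o(N^{1/2}r_N)$.

**Remark 2** (Scope). The lower bounds use binary outcomes and a constant propensity score. They hold when the law of $(X,D)$ is known, and they apply to every larger model. They are worst-case statements, and the least favorable DGP changes with $N$, as in PS.

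**Remark 3** (Limitations). The band for Theorem 2 uses $\kappa$, $\eta$ and $\delta$. I do not address adaptation to them, the exact constants for $J>2$, or a closed form for $B_\gamma$. The logarithmic improvement accrues slowly, so the construction should be read as establishing the efficiency frontier rather than as advice for moderate samples.

## 4 Bands That Attain the Bounds

Take $\gamma$ from the relevant theorem, fix $\varepsilon\in(0,1/10)$, and set
$$\rho=\varepsilon\gamma(1-\gamma)/4,\qquad T^2=(1-\varepsilon)\frac\gamma2\log N.$$
The constants in the theorems are approached as $\varepsilon\to0$.

Let $N_{dj}$ be the number of observations with $(D,X)=(d,j)$. Let $\widehat m_{dj}$ and $\widehat\sigma^2_{dj}$ be their sample mean and variance, set to zero if $N_{dj}=0$. Put $N_j=N_{0j}+N_{1j}$, $\widehat p_j=N_j/N$ and $\widehat\tau_j=\widehat m_{1j}-\widehat m_{0j}$. The empirical success rule $\widehat G$ assigns $\widehat d_j=1\{\widehat\tau_j\ge0\}$. The plug-in estimates are $\widetilde M_j=\max_d\widehat m_{dj}$ and $\widetilde W=\sum_j\widehat p_j\widetilde M_j$.

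Call cell $j$ *small* if $\widehat p_j<N^{-\gamma-\rho}$, *large* if $\widehat p_j>N^{-\gamma+\rho}$, and *critical* otherwise. If a critical or large cell has an empty arm, report $-1$.

In small and large cells, set $\widehat M_j=\widetilde M_j$. In a critical cell, set $s_j=(N_\kappa\widehat p_j)^{-1/2}$ and $\Omega_j=T/s_j$. Pair the observations of each arm in index order, leaving at most one unpaired, and define
$$\widehat V_j=\sum_{d}N_{dj}^{-2}\sum_{\text{pairs }(i,i')\text{ in }(d,j)}(Y_i-Y_{i'})^2,$$
$$\widehat M_j=\frac{\widehat m_{1j}+\widehat m_{0j}}2+c_j+\frac1\pi\int_0^\infty\frac{1-A_j(\omega)\cos(\omega\widehat\tau_j)\,e^{\omega^2\widehat V_j/2}}{\omega^2}\,d\omega.\tag{4}$$

For Theorems 1 and 2, take $A_j(\omega)=a_j(\omega/\Omega_j)$ and $c_j=\inf_x e_{a_j}(x)/(2\Omega_j)$. The choice of $a_j$ uses the function $a^+$ and the finite set $\mathcal A_\varepsilon$ from Lemma B.2.

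- For Theorem 1, fix $a\in\mathcal A$ with $O_a(0)\le\beta_*+\varepsilon$. Use $a_j=a$ if $\widehat p_j\le(1+\varepsilon)p_N$, and $a_j=a^+$ otherwise.
- For Theorem 2, let $a_j$ minimize $O_a(b_j)$ over $\mathcal A_\varepsilon$, where $b_j=(1-\varepsilon)\eta\,\Omega_j\widehat p_j^{\,1/\delta}$.

For Theorem 3, take $c_j=0$ and
$$A_j(\omega)=(1+s_j^2\omega^2)e^{-s_j^2\omega^2/2}\,1\{\omega\le\Omega_j\}.$$

Finally, let
$$\widehat\sigma^2=\sum_j\widehat p_j(\widetilde M_j-\widetilde W)^2+\sum_{j\text{ large}}\widehat p_j\,\widehat\sigma^2_{\widehat d_jj}\frac{N_j}{N_{\widehat d_jj}},$$
$$L_1=\sum_j\widehat p_j\widehat M_j-N^{-1/2}\big(z\widehat\sigma+N^{-\gamma/2-\rho/4}\big),\qquad L_0=\widetilde W-C_0N^{-1/2},$$
where $C_0$ is a large constant depending on $(J,\kappa,\alpha)$.

Say that an *alarm* occurs if some cell has $\widehat p_j\ge N^{-\gamma+\rho}/4$ and $\sqrt{N_j}\,|\widehat\tau_j|\le2\log N$. Report $L=\min(L_0,L_1)$ if there is an alarm, and $L=L_1$ otherwise.

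## 5 Conclusion

With finitely many covariate values, the margin assumption makes the oracle band attainable to first order. It does not make it attainable at the order at which suboptimal policies offer gains. The leading correction comes instead from rare subgroups whose treatment effects cannot be signed. For a binary covariate, Theorems 2 and 3 give this correction exactly, and they show that bounding the optimal welfare is strictly cheaper than certifying a policy.

## A Proofs

Section A.1 contains a testing inequality, and Section A.2 defines the DGPs used in the lower bounds. Sections A.3 and A.4 prove the lower bounds. Section A.5 proves the upper bounds.

Constants may depend on the parameters of the class and on quantities declared fixed, such as $\varepsilon$. They do not depend on $N$ or $P$. All statements are for sufficiently large $N$.

### A.1 Auxiliary Statements

Call the design $\mathcal D=(X_i,D_i)_{i\le N}$ *typical* if
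$$|N_{dj}-\mathbb EN_{dj}|\le C\big(\sqrt{Np_j\log N}+\log N\big)\quad\text{for all }d,j.$$
By the Chernoff bound, $C$ can be chosen so that this has probability $1-O(1/N)$. On a typical design, each cell with $\max(N_j,Np_j)\ge\log^2N$ satisfies
$$N_{dj}=\mathbb EN_{dj}\,\big(1+O(\sqrt{\log N/N_j})\big).\tag{A.1}$$

**Lemma A.1.** *Fix a compact interval $I\subset(-1,1)$ and let $\lambda=e^{z^2/2}$. Let $\psi(\mu)$ be the rejection probability of a randomized test based on $n$ i.i.d. $\pm1$ variables with mean $\mu$. Let $c\in I$, and let*
$$\mu_0=c+\xi_0\sqrt{(1-c^2)/n},\qquad\mu_1=c+(z+\xi_1)\sqrt{(1-c^2)/n}$$
*be random variables with values in $I$. Then, for every $r\in[1/2,2]$,*
$$\mathbb E\psi(\mu_1)-\lambda r\,\mathbb E\psi(\mu_0)\le\tfrac12-\lambda r\alpha+\phi(0)(\mathbb E\xi_1-\mathbb E\xi_0)+C\big\{\mathbb E\xi_0^2+\mathbb E\xi_1^2+(r-1)^2+n^{-1/2}\big\}.$$

*Proof.* Differentiating the likelihood twice gives $|\psi''|\le Cn$ on $I$. Hence $\mathbb E\psi(\mu_i)=\psi(\mathbb E\mu_i)+O(\mathrm{Var}\,\xi_i)$, and we may assume that $\xi_0,\xi_1$ are constants.

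If $|\xi_0|+|\xi_1|+|r-1|$ exceeds a small fixed number, the claim holds for large $C$, because the left side is at most $1$.

Otherwise $\mu_1>\mu_0$. By the Neyman–Pearson lemma, the left side is maximized by a threshold test in the sample mean. The Berry–Esseen theorem then bounds it by $\Psi(z+\xi_1-\xi_0,\lambda r)+Cn^{-1/2}$, where
$$\Psi(d,l)=\sup_t\{\Phi(d-t)-l\Phi(-t)\}.$$
The maximizer is $t=d/2+(\log l)/d$, so $\Psi$ is smooth near $(z,\lambda)$. At that point $t=z$, $\Psi=\frac12-\lambda\alpha$, $\partial_d\Psi=\phi(0)$ and $\partial_l\Psi=-\alpha$. Taylor's theorem completes the proof. ∎

### A.2 The Class of DGPs

Fix $\bar\mu$ with $\eta/2<\bar\mu<\sqrt{1-\underline\sigma^2}$. Let $p=N^{-\gamma+o(1)}$ be a sequence to be chosen. Cell $1$ has mass $p$, and the other cells share the remaining mass equally. The propensity score is $\kappa$, and $Y\in\{-1,1\}$.

For $u\in\mathbb R$, the DGP $P_{w,u}$ has
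$$m(1,1)=\tanh((1-\kappa)u),\qquad m(0,1)=-\tanh(\kappa u),\qquad g(u):=\max_dm(d,1),$$
$$m(1,j)=\mu:=\frac{w-p\,g(u)}{1-p},\qquad m(0,j)=-\bar\mu\qquad(j\ge2).$$
The effect in cell $1$ is an odd increasing function of $u$. Moreover,
$$\tau(1)=u+O(|u|^3),\qquad g(u)=\tfrac12|u|+\tfrac12(1-2\kappa)u+O(|u|^3).\tag{A.2}$$

Given the design, the outcomes $y$ in cell $1$ have likelihood
$$\ell_u(y)=\frac{2^{-N_1}e^{uS(y)}}{\cosh^{N_{11}}((1-\kappa)u)\,\cosh^{N_{01}}(\kappa u)},\qquad S(y)=(1-\kappa)\sum_{\rm treated}y_i-\kappa\sum_{\rm control}y_i.$$
On a typical design,
$$(1-\kappa)^2N_{11}+\kappa^2N_{01}=(1+o(1))N_\kappa p.\tag{A.3}$$

Put $\bar w=(1-p)\bar\mu$, $\bar\sigma^2=(1-\bar\mu^2)/\kappa$ and $\iota_N=p+N^{-1/2}\log N$. Suppose that $|w-\bar w|\le N^{-1/2}\log N$ and $t=O(1)$. The following facts about $P=P_{w+t/\sqrt N,\,u}$ follow directly from the definitions, uniformly in $u$.

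**(F1)** We have $\tau(j)>\eta$ for $j\ge2$, $W_{G^*}=w+t/\sqrt N$, and $\sigma_{G^*}=\bar\sigma+O(\iota_N)$. If $|\tanh u|\le\bar\mu$, then $P\in\mathcal P$. If also $|\tau(1)|\ge\eta p^{1/\delta}$, then $P\in\mathcal M$.

**(F2)** Let $n$ be the number of treated observations outside cell $1$, and let $c=w/(1-p)$. On a typical design,
$$\mu=c+\vartheta\,\big(t-\sqrt Np\,g(u)\big)\sqrt{(1-c^2)/n},\qquad\vartheta=\bar\sigma^{-1}+O(\iota_N),$$
where $\vartheta$ does not depend on $(t,u)$. Given $\mathcal D$ and $y$, the event $\{L>w\}$ is a test as in Lemma A.1. The control outcomes outside cell $1$ act only as randomization.

**(F3)** If $t=z\bar\sigma+h$ and $P(L>w)<1/2$, then every median of $L$ is at most $w$. Therefore $-\Delta(L,P)\ge N^{-1/2}(h-O(\iota_N))$.

### A.3 Lower Bounds in Theorems 1 and 2

Fix $b\ge0$ with $\beta(b)>0$, and fix $0<\varepsilon<\min(1/10,\beta(b))$. Fix an integer $k\ge5$ with $(k-2)(1-\gamma)>2$. Take $\nu_0,\nu_1$ and $\nu=\nu_1-\nu_0$ from Lemma B.1. In this section only, set
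$$T^2=\frac{\gamma\log N}{2(1-9\varepsilon)},\qquad\Omega=T\sqrt{N_\kappa p}.$$
Prior $i$ draws $x\sim\nu_i$ and sets $u=x/\Omega$. Given the design, write $\ell(x)=\ell_{x/\Omega}(y)$ and $q_i(y)=\int\ell\,d\nu_i$.

**Step 1 (The priors are indistinguishable).** We show that, on every typical design,
$$\max_y\Big|\frac{q_0(y)}{q_1(y)}-1\Big|\le\varrho:=Ce^{-(1/2-4\varepsilon)T^2}.\tag{A.4}$$

Let $V=T^2$. Fix a smooth even function $\chi$ equal to $0$ on $\{|\omega|\le1-2\varepsilon\}$ and to $1$ on $\{|\omega|\ge1-\varepsilon\}$. Let $K$ be the function with Fourier transform $\chi(\omega)/(2\cosh V\omega)$. The derivatives of this transform up to order $k$ have $L^1$ norm at most $CV^ke^{-(1-2\varepsilon)V}$. Integration by parts, and the finiteness of all moments of $|\nu|$, give
$$|(\nu*K)(x)|\le Ce^{-(1-3\varepsilon)V}(1+|x|)^{-k}.\tag{A.5}$$

Since $V/\Omega\to0$, the function $\ell$ is bounded and analytic on the strip $|\mathrm{Im}\,x|\le2V$. We claim that
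$$\int\ell\,d\nu=\int\{\ell(x+iV)+\ell(x-iV)\}\,(\nu*K)(x)\,dx.\tag{A.6}$$
For $e^{i\omega x}$ in place of $\ell$, this says $\widehat\nu=\chi\widehat\nu$, which holds by Lemma B.1. The Fourier transform of $\ell(x)e^{-tx^2}$, for $t>0$, is $O(e^{-2V|\omega|})$ by a contour shift. So Fourier inversion gives (A.6) for that function. Letting $t\downarrow0$ proves the claim by dominated convergence.

For real $u,v$ we have $|\cosh(u+iv)|\ge\cosh u\,|\cos v|$. With $v=V/\Omega$, this inequality and (A.3) give
$$|\ell(x\pm iV)|\le\frac{\ell(x)}{\cos^{N_{11}}((1-\kappa)v)\,\cos^{N_{01}}(\kappa v)}=\ell(x)\,e^{(1/2+o(1))T^2}.$$
Combining this with (A.5) and (A.6),
$$|q_1(y)-q_0(y)|\le Ce^{-(1/2-4\varepsilon)T^2}\int\ell(x)(1+|x|)^{-k}dx.$$

The part of the integral over $|x|\ge b$ is at most $Cq_1(y)$ by Lemma B.1(ii). For $|x|\le b\le x'\le b+1$, the formula for $\ell_u$ gives $\ell(x)\le2\{\ell(x')+\ell(-x')\}$, because the denominator at $x'$ is $e^{O(1/T^2)}\le2$. Integrating over $x'$ shows that the remaining part is also at most $Cq_1(y)$. This proves (A.4).

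By the choice of $T$, we have $\varrho^2=O(N^{-\gamma/2-c'})$ for some $c'>0$.

**Step 2 (Testing).** Let $\Gamma=\sqrt Np\int g(x/\Omega)\,d\nu(x)$. Since $\widehat\nu$ vanishes near zero, $\int x\,d\nu=0$. By (A.2) and Lemma B.1(iv),
$$(1+o(1))(\beta(b)-\varepsilon)\frac{\sqrt Np}{\Omega}\le\Gamma\le C\sqrt p.\tag{A.7}$$
In particular, $\Gamma=N^{-\gamma/2+o(1)}$, so $\varrho^2+\iota_N=o(\Gamma)$.

Let $t=z\bar\sigma+(1-\varepsilon)\Gamma$. The null hypothesis mixes $P^N_{\bar w,u}$ over prior $0$. The alternative mixes $P^N_{\bar w+t/\sqrt N,u}$ over prior $1$. Reject when $L>\bar w$.

By Markov's inequality and the choice of $k$, each prior gives mass $O(1/N)$ to $\{|\tanh u|>\bar\mu\}$. So, by (F1), the size is at most $\alpha+O(1/N)$ when $L$ is valid.

Condition on a typical design and on $y$. Apply Lemma A.1 with $r=q_0(y)/q_1(y)$ and
$$\xi_0=-\vartheta\sqrt Np\,g(u_0),\qquad\xi_1=\vartheta\big(t-\sqrt Np\,g(u_1)\big)-z,$$
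where $u_i$ follows the posterior under prior $i$. Multiply by $q_1(y)$ and sum over $y$, noting that $\sum_yq_1(y)r=1$.

Under the respective priors, $\mathbb E\xi_i^2=O(\iota_N)$. By (A.4), replacing the weights $q_1$ by $q_0$ changes the term linear in $\xi_0$ by $O(\varrho\sqrt{\iota_N})=O(\varrho^2+\iota_N)$. It changes the term quadratic in $\xi_0$ by a bounded factor. Averaging over designs gives
$$\text{power}\le\tfrac12+\lambda(\text{size}-\alpha)-(1+o(1))\frac{\phi(0)}{\bar\sigma}\,\varepsilon\Gamma+O(\varrho^2+\iota_N).$$

Thus the power is at most $\frac12-c''\Gamma$ for some $c''>0$. This remains true if the size is $\alpha+o(\Gamma)$. Hence there is an $x$ with $|x|\ge b$ for which $P=P_{\bar w+t/\sqrt N,\,x/\Omega}$ lies in $\mathcal P$ and $P(L>\bar w)<1/2$. By (F3) and (A.7),
$$-\Delta(L,P)\ge(1-\varepsilon+o(1))\,(\beta(b)-\varepsilon)\sqrt{\frac{p}{T^2N_\kappa}}.\tag{A.8}$$

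**Step 3 (Choice of $p$).** For Theorem 1, take $b=0$ and $p=p_N$. Then $P\in\mathcal S_N$. Use $\beta(0)=\beta_*$ and let $\varepsilon\to0$.

For Theorem 2(1), take $b>0$ and define $p$ by $\eta p^{1/\delta}=(1-\varepsilon)b/\Omega$. Since $1/2+1/\delta=1/(2\gamma)$, this means
$$\sqrt p=\Big(\frac{(1-\varepsilon)b}{\eta\sqrt{T^2N_\kappa}}\Big)^{\gamma},$$
so $p=N^{-\gamma+o(1)}$ as required. By (A.2) and (F1), $|x|\ge b$ implies $P\in\mathcal M$. Substitute $p$ in (A.8), let $\varepsilon\to0$, and take the supremum over $b$.

For Theorem 2(2), use the version of Lemma B.1 in which both priors are supported on $\{|x|\ge b\}$. The null DGPs then also lie in $\mathcal M$, apart from prior mass $O(1/N)$. The argument yields (A.8) with $\beta^\circ(b)$ in place of $\beta(b)$, and $\beta^\circ(b)>0$ for small $b$ by Lemma B.2. ∎

### A.4 Lower Bound in Theorem 3

Fix $\theta>0$ and $\varepsilon\in(0,1/10)$. Define $u$ and $p$ by
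$$u=\theta/\sqrt{N_\kappa p},\qquad\eta p^{1/\delta}=(1-\varepsilon)u.$$
By (F1) and (A.2), all the DGPs $P_{w,\pm u}$ used below lie in $\mathcal M$. Let $Q_w=\frac12(P_{w,u}^N+P_{w,-u}^N)$, with expectation $\mathbb E_w$. Assigning the wrong treatment to cell $1$ lowers welfare by
$$\Lambda=p|\tau(1)|=(1+o(1))\,\theta\sqrt{p/N_\kappa}.$$

**Step 1 (Errors are unavoidable).** Define
$$e=(1-\varepsilon)\frac{\min(\ell_u,\ell_{-u})}{\ell_u+\ell_{-u}}.$$
This is a function of $(\mathcal D,y)$, whose law does not depend on $w$. Its mean is $1-\varepsilon$ times the error probability of the Bayes test between $\pm u$, which uses the sign of $S(y)$. By (A.3) and the central limit theorem, $\mathbb Ee\to(1-\varepsilon)\Phi(-\theta)$.

Let $f_\pm$ be the conditional likelihoods of the outcomes outside cell $1$ under $P_{w,\pm u}$. The two values of $\mu$ differ by $O(\sqrt{p/N})$. So $\log(f_+/f_-)$ is a sum of at most $N$ independent terms of that size, with total mean $O(p)$. By Hoeffding's inequality, $\min f_\pm\ge(1-\varepsilon)\max f_\pm$ with probability $1-O(1/N)$.

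On this event, both signs have posterior probability at least $e$ given all the data. So $\widehat G$ errs in cell $1$ with posterior probability at least $e$.

Coverage fails if $L>w$. It also fails if $L>w-\Lambda$ and $\widehat G$ errs in cell $1$. Therefore
$$\mathbb E_w[(1-e)1\{L>w\}]+\mathbb E_w[e\,1\{L>w-\Lambda\}]\le\alpha+O(1/N).$$

**Step 2 (Averaging).** Average this inequality over $w$ uniform on $[\bar w,\bar w+N^{-1/2}\log N]$. In the second term, shift $w$ by $\Lambda$. The shift changes the average by $O(\sqrt N\Lambda/\log N)=o(\sqrt p)$. Hence the average of
$$\mathbb E_w[(1-e)1\{L>w\}]+\mathbb E_{w+\Lambda}[e\,1\{L>w\}]\tag{A.9}$$
is at most $\alpha+o(\sqrt p)$. This remains true under a coverage error of $o(\sqrt p)$.

**Step 3 (Testing).** Let $h=(1-2\varepsilon)\sqrt N\Lambda\,\Phi(-\theta)$ and $t=z\bar\sigma+h$. Condition on a typical design and on $y$. Let $\tilde u$ follow the posterior on $\{\pm u\}$, and let $\Xi$ be an independent Bernoulli variable with mean $e$. Apply Lemma A.1 with $r=1$ and
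$$\xi_0=\vartheta\sqrt N\big(\Lambda\Xi-p\,g(\tilde u)\big),\qquad\xi_1=\vartheta\big(t-\sqrt Np\,g(\tilde u)\big)-z.$$
By (F2), $\mathbb E\psi(\mu_0)$ is the conditional version of (A.9). Also, $\mathbb E\xi_i^2=O(\iota_N)$ and
$$\mathbb E\xi_1-\mathbb E\xi_0=\bar\sigma^{-1}(h-\sqrt N\Lambda e)+O(\iota_N).$$
It follows that the average over $w$ of $Q_{w+t/\sqrt N}(L>w)$ is at most
$$\tfrac12+\frac{\phi(0)}{\bar\sigma}\big(h-\sqrt N\Lambda\,\mathbb Ee\big)+o(\sqrt p)<\tfrac12.$$

By (F3), some $P\in\mathcal M$ has $-\Delta(L,P)\ge(1-2\varepsilon+o(1))\Lambda\Phi(-\theta)$. Substitute $\sqrt p=\{(1-\varepsilon)\theta/(\eta\sqrt{N_\kappa})\}^\gamma$, let $\varepsilon\to0$, and maximize over $\theta$. ∎

### A.5 Upper Bounds

We return to the notation of Section 4. Let $d_j=1\{\tau(j)\ge0\}$, $M_j=m(d_j,j)$ and $\zeta_N=N^{-\gamma/2-\rho/3}$. By the choice of $\rho$ and $T$, each of
$$N^{-1/2}\log^2N,\qquad N^{-(\gamma+\rho)/2}\log N,\qquad N^{-\gamma+\rho}e^{T^2},\qquad N^{(-\gamma+\rho)/2}e^{-T^2/2}\tag{A.10}$$
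is $O(\zeta_N)$.

For a critical cell, define
$$H_j=\frac{|\tau(j)|}2-c_j-\frac1\pi\int_0^\infty\frac{1-A_j(\omega)\cos(\omega\tau(j))}{\omega^2}\,d\omega.$$
For the bands of Theorems 1 and 2, equation (3) gives
$$H_j=\frac{e_{a_j}(\Omega_j\tau(j))-\inf e_{a_j}}{2\Omega_j}\ge0.\tag{A.11}$$
For the band of Theorem 3, Lemma B.2(1) with a normal $Z$ gives
$$H_j=|\tau(j)|\,\Phi(-|\tau(j)|/s_j)+O(s_je^{-T^2/2}),\tag{A.12}$$
where the remainder comes from the truncation at $\Omega_j$.

**Lemma A.2.** *On a typical design, every critical cell satisfies*
$$\mathbb E[\widehat M_j\mid\mathcal D]=M_j-H_j+O(\log N/N_j),\qquad\mathrm{Var}(\widehat M_j\mid\mathcal D)\le Ce^{T^2}/N_j.$$

*Proof.* All expectations are conditional on $\mathcal D$. Write $n=N_j\ge N^{1-\gamma-\rho}$ and drop the index $j$. The multiplier $A$ is uniformly bounded and vanishes beyond $\Omega\le C\sqrt{n\log N}$. By (A.1), both arms have size of order $n$, and
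$$N_{1j}^{-1}+N_{0j}^{-1}\le s^2\big(1+O(\sqrt{\log N/n})\big).\tag{A.13}$$

**Step 1 (Mean).** For $0\le\omega\le\Omega$, the expectation of $\exp\{i\omega(\widehat\tau-\tau)+\omega^2\widehat V/2\}$ factorizes over pairs and unpaired observations. Let $\xi,\xi'$ be the centered outcomes of a pair in arm $d$, and let $t=\omega/N_{dj}$. The corresponding factor is
$$\mathbb E\exp\{\pm it(\xi+\xi')+t^2(\xi-\xi')^2/2\}=1+O(t^3),$$
because $\mathbb E(\xi+\xi')^2=\mathbb E(\xi-\xi')^2$. An unpaired observation contributes $1+O(t^2)$.

Since $\Omega^3/n^2\to0$, the product is $1+O((\omega^3+\omega^2)/n^2)$. Multiply by $e^{i\omega\tau}$, take real parts, and integrate in (4). The resulting error is $O(\Omega^2/n^2)=O(\log N/n)$.

**Step 2 (Variance).** Let $Z_\omega=\cos(\omega\widehat\tau)e^{\omega^2\widehat V/2}$. Since $\widehat V\le Cs^2$, for $\omega\le1/s$ we have
$$|Z_\omega-\cos\omega\tau|\le C\omega^2s^2+\omega\min(1,2\omega)\,|\widehat\tau-\tau|.$$
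Hence $\int_0^{1/s}\mathrm{sd}(Z_\omega)\,\omega^{-2}d\omega\le Cs\log N$.

For $\omega\le\Omega$, the variable $\omega^2\widehat V$ is a sum of independent nonnegative terms of size $O(\log N/n)$. Also, $\mathbb E\widehat V$ is at most the left side of (A.13). Therefore
$$\mathbb EZ_\omega^2\le\mathbb Ee^{\omega^2\widehat V}\le\exp\big\{\Omega^2\,\mathbb E\widehat V\,(1+O(\log N/n))\big\}\le Ce^{T^2}.$$
Hence $\int_{1/s}^\Omega\mathrm{sd}(Z_\omega)\,\omega^{-2}d\omega\le Cse^{T^2/2}$. Minkowski's inequality and $\log N\le Ce^{T^2/2}$ complete the proof. ∎

*Proof of the upper bounds.* Let $\mathcal E$ be the event that the design is typical and that, in every nonempty arm $(d,j)$, the first two sample moments are within $\sqrt{2\log N/N_{dj}}$ of their expectations. By Hoeffding's inequality, $P(\mathcal E)=1-O(1/N)$.

**Step 1 (Near ties in large cells).** We have
$$\widetilde W-W_{\widehat G}\le\sum_j|\widehat p_j-p_j|+\sum_{d,j}\widehat p_j\,|\widehat m_{dj}-m(d,j)|.$$
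By (A.1), the right side has mean $O(N^{-1/2})$. So Markov's inequality gives $P(L_0>W_{\widehat G})\le\alpha/2$ for a suitable $C_0$.

Suppose that some cell has $p_j\ge N^{-\gamma+\rho}/2$ and $\sqrt{Np_j}\,|\tau(j)|\le\log N$. Then an alarm occurs on $\mathcal E$, and
$$P(L>W_{\widehat G})\le\alpha/2+O(1/N)\le\alpha.$$

From now on, suppose that no such cell exists. Then, on $\mathcal E$, every large cell has $\widehat d_j=d_j$.

**Step 2 (Expansion).** Define
$$U=\sqrt N\sum_j(\widehat p_j-p_j)M_j,\qquad S=\sqrt N\sum_{j\text{ large}}\widehat p_j(\widehat m_{d_jj}-M_j),$$
$$R=\sqrt N\sum_{j\text{ critical}}\widehat p_j(\widehat M_j-M_j),\qquad R'=R+\sqrt N\sum_{j\text{ critical}}p_j|\tau(j)|\,1\{\widehat d_j\ne d_j\}.$$
On $\mathcal E$, every arm satisfies
$$\sqrt N\max(p_j,\widehat p_j)\,|\widehat m_{dj}-m(d,j)|\le C\big(\sqrt{\widehat p_j\log N}+N^{-1/2}\log^2N\big).$$
By (A.10), the estimation error and the regret from small cells are thus $O(\zeta_N)$ after scaling by $\sqrt N$. Cells that are not large have total mass $O(N^{-\gamma+\rho})$, so $\widehat\sigma=\sigma_{G^*}+O(\zeta_N)$ on $\mathcal E$. Consequently, on $\mathcal E$,
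$$\sqrt N(L_1-W_{G^*})=U+S+R-z\sigma_{G^*}-N^{-\gamma/2-\rho/4}+O(\zeta_N).\tag{A.14}$$
The same holds with $(W_{\widehat G},R')$ in place of $(W_{G^*},R)$.

**Step 3 (Normal approximation).** Condition on a typical design. Then $S$ is independent of $(R,R')$. It is a sum of independent centered terms of size $O(N^{-1/2})$. Its variance is $v^2+O(\zeta_N)$, where
$$v^2=\sum_j\frac{p_j\,\sigma^2(d_j,j)}{P(D=d_j\mid X=j)}\ge\underline\sigma^2.$$

By Lemma A.2 and (A.10), $\mathrm{Var}(R\mid\mathcal D)=O(\zeta_N)$. The same bound holds for $R'$, because Hoeffding's inequality gives $\tau(j)^2P(\widehat d_j\ne d_j\mid\mathcal D)\le C/N_j$.

Apply the Berry–Esseen theorem to $S$, and then expand $\Phi$ to second order around the mean of $R$. Uniformly in $x$,
$$P(S+R\le x\mid\mathcal D)=\Phi\Big(\frac{x-\mathbb E[R\mid\mathcal D]}v\Big)+O(\zeta_N),\tag{A.15}$$
and likewise for $R'$.

The variable $U$ is a function of $\mathcal D$. It is a normalized sum of bounded i.i.d. terms with variance $\sigma_{G^*}^2-v^2$. Since $\Phi$ has a bounded third derivative, Lindeberg's replacement argument gives
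$$\mathbb E\,\Phi\big((x-U)/v\big)=\Phi(x/\sigma_{G^*})+O(N^{-1/2}).\tag{A.16}$$

**Step 4 (Coverage).** By Lemma A.2,
$$\mathbb E[R\mid\mathcal D]=-\sqrt N\sum_{j\text{ critical}}\widehat p_jH_j+O(\zeta_N).\tag{A.17}$$
For Theorems 1 and 2, this is at most $C\zeta_N$ by (A.11).

For Theorem 3, every critical cell satisfies
$$p_j|\tau(j)|\,P(\widehat d_j\ne d_j\mid\mathcal D)\le\widehat p_j|\tau(j)|\,\Phi(-|\tau(j)|/s_j)+O(N^{-1}\log^2N).$$
When $|\tau(j)|\le s_j\log N$, this follows from the Berry–Esseen theorem, (A.1) and (A.13). Otherwise it follows from Hoeffding's inequality. Together with (A.10), (A.12) and (A.17), it gives $\mathbb E[R'\mid\mathcal D]\le C\zeta_N$.

Since $L\le L_1$, equations (A.14)–(A.16) bound the probability of noncoverage by
$$\Phi\Big(-z-\frac{N^{-\gamma/2-\rho/4}-C\zeta_N}{\sigma_{G^*}}\Big)+C\zeta_N.$$
This is at most $\alpha$, because $\zeta_N=o(N^{-\gamma/2-\rho/4})$ and $\sigma_{G^*}$ is bounded above and away from zero. With Step 1, the bands are valid on $\mathcal P$, and the band of Theorem 3 is a certificate.

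**Step 5 (Median).** Let $P$ belong to $\mathcal S_N$ or $\mathcal M$, as appropriate. On $\mathcal M$, letting $t\downarrow|\tau(j)|$ in Assumption 2.2 gives
$$|\tau(j)|\ge\eta p_j^{1/\delta}\quad\text{for all }j.\tag{A.18}$$
In either class, every cell with $p_j\ge N^{-\gamma+\rho}/8$ therefore has $\sqrt{Np_j}\,|\tau(j)|\ge N^{c'}$ for some $c'>0$. So Steps 2 and 3 apply, and there is no alarm on $\mathcal E$.

Suppose that $\widehat p_jH_j\le h_N$ for every critical cell on every typical design, where $h_N\ge0$. There are at most $J-1$ critical cells. By (A.14)–(A.17),
$$P\Big(\sqrt N(L-W_{G^*})>-z\sigma_{G^*}-(J-1)\sqrt Nh_N-2N^{-\gamma/2-\rho/4}\Big)>\frac12.$$
Hence $-\Delta(L,P)\le(J-1)h_N+o(r_N)$. It remains to find $h_N$ in each case.

*Theorem 1.* If $\widehat p_j\le(1+\varepsilon)p_N$, then (A.11) gives
$$\widehat p_jH_j\le(\beta_*+\varepsilon)\sqrt{\frac{(1+\varepsilon)p_N}{T^2N_\kappa}}.$$
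Otherwise $p_j>p_N$, so $|\tau(j)|\ge\eta$. Then $H_j=O(1/N)$, because $\inf e_{a^+}=0$ and $e_{a^+}$ decays faster than any power.

*Theorem 2.* By (A.1) and (A.18), $\Omega_j|\tau(j)|\ge b_j$. Lemma B.2(2) gives
$$\widehat p_jH_j\le\frac{\widehat p_j}{\Omega_j}(B_\gamma+\varepsilon)\,b_j^{-\gamma}=(B_\gamma+\varepsilon)\{(1-\varepsilon)\eta\}^{-\gamma}(T^2N_\kappa)^{-(1+\gamma)/2}.$$
The powers of $\widehat p_j$ cancel because $\gamma(1/2+1/\delta)=1/2$.

*Theorem 3.* Put $\theta=|\tau(j)|/s_j$. By (A.1) and (A.18), $\theta\ge(1-\varepsilon)\eta\,\widehat p_j^{\,1/\delta}/s_j$. By (A.12),
$$\widehat p_jH_j\le\widehat p_js_j\bar B_\gamma\theta^{-\gamma}+o(r_N)\le\bar B_\gamma\{(1-\varepsilon)\eta\}^{-\gamma}N_\kappa^{-(1+\gamma)/2}+o(r_N).$$

In the last two cases, $(1+\gamma)/2=(1+\delta)/(2+\delta)$. Letting $\varepsilon\to0$ proves all three upper bounds. The upper bound in Theorem 2(2) follows from that in Theorem 2(1). ∎

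## B Auxiliary Theoretical Statements

Define $\beta^\circ(b)$ in the same way as $\beta(b)$, but with the infimum of $e_a$ taken over $\{|x|\ge b\}$. Then $\beta^\circ(b)\le\beta(b)\le\beta(0)$.

Fix an even Schwartz function $\varpi$ with $0\le\varpi\le\varpi(0)=1$ whose Fourier transform is supported in $[-1,1]$. For example, take the square of the characteristic function of a smooth even density supported in $[-1/2,1/2]$.

### B.1 Least Favorable Priors

**Lemma B.1.** *Let $b\ge0$, $\varepsilon\in(0,1/10)$ and $k\ge5$. There are probability measures $\nu_0,\nu_1$, with $\nu_1$ supported on $\{|x|\ge b\}$, such that the following hold for $\nu=\nu_1-\nu_0$.*

*(i) $\widehat\nu(\omega):=\int e^{i\omega x}d\nu(x)=0$ for $|\omega|\le1-\varepsilon$.*

*(ii) Both measures dominate $c(1+|x|)^{-k}1\{|x|\ge b\}\,dx$ for some $c>0$.*

*(iii) Both have finite moments of order $k-2$, and $|\nu|$ has finite moments of all orders.*

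*(iv) $\frac12\int|x|\,d\nu\ge\beta(b)-\varepsilon$.*

*If $\beta(b)$ is replaced by $\beta^\circ(b)$, then $\nu_0$ can also be taken to be supported on $\{|x|\ge b\}$.*

*Proof.* **Step 1 (Duality).** Consider the pairs $(\lambda_0,\lambda_1)$ of sub-probability measures with $\lambda_1$ supported on $\{|x|\ge b\}$. They form a convex, weak-$*$ compact set. Write $\lambda=\lambda_1-\lambda_0$.

Since $e_a\in C_0(\mathbb R)$, the maximum of $\int e_a\,d\lambda$ over this set is $2O_a(b)$. The integral is affine in $a$, and it is affine and continuous in the pair. By the minimax theorem (Fan, 1953), there is a pair with
$$\int e_a\,d\lambda\ge2\beta(b)\quad\text{for all }a\in\mathcal A.$$
Each $e_a$ is even, so we may take both measures symmetric. Then
$$\int e_a\,d\lambda=\frac2\pi\int_0^\infty\frac{(a(\omega)-1)\widehat\lambda(\omega)}{\omega^2}\,d\omega.$$
We may add to $a$ any real multiple of an even test function supported in $(-1,1)\setminus\{0\}$. The integral stays bounded below, so $\widehat\lambda$ vanishes on that set. By continuity it vanishes on $[-1,1]$.

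**Step 2 (Localization).** For $0<t\le\varepsilon$, let $\lambda^t_i(dx)=\varpi(tx)\lambda_i(dx)$ and $\lambda^t=\lambda_1^t-\lambda_0^t$. These measures have finite moments of all orders, and $\widehat{\lambda^t}=0$ on $[-1+t,1-t]$. In particular, $\lambda_0^t$ and $\lambda_1^t$ have equal mass.

Fix $a\in\mathcal A$ supported in $[-1/2,1/2]$. By (3) and Fubini's theorem, $\int(|x|-e_a)\,d\lambda^t=0$. Therefore, as $t\to0$,
$$\int|x|\,d\lambda^t=\int e_a\,d\lambda^t\longrightarrow\int e_a\,d\lambda\ge2\beta(b).$$

Take $t$ small. Obtain $\nu_i$ from $(1-t)\lambda_i^t$ by adding the multiple of $(1+|x|)^{-k}1\{|x|\ge b\}\,dx$ that makes the total mass one. This multiple is positive and is the same for both $i$, so (i)–(iv) hold.

For $\beta^\circ$, restrict $\lambda_0$ to $\{|x|\ge b\}$ in Step 1. ∎

### B.2 Properties of the Constants

**Lemma B.2.** *(1) Let $Z$ have an even Schwartz density with characteristic function $f$. For $a(\omega)=f(\omega)-\omega f'(\omega)$, formula (3) gives $e_a(x)=2|x|\,P(Z>|x|)$. In particular, there is $a^+\in\mathcal A$ such that $e_{a^+}$ is nonnegative, Lipschitz, and decays faster than any power.*

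*(2) $B_\gamma<\infty$. For each $\varepsilon>0$ there is a finite set $\mathcal A_\varepsilon\subset\mathcal A$ with $b^\gamma\min_{a\in\mathcal A_\varepsilon}O_a(b)\le B_\gamma+\varepsilon$ for all $b\ge0$.*

*(3) $\beta(0)=\beta_*$, and $\beta^\circ(b)\to\beta_*$ as $b\to0$. Consequently $B_\gamma>0$, and $B_\gamma\to\beta_*$ as $\gamma\to0$.*

*Proof.* (1) For $t>0$,
$$\mathbb E|x+tZ|=\frac2\pi\int_0^\infty\frac{1-f(t\omega)\cos\omega x}{\omega^2}\,d\omega.$$
On each side, subtract the derivative at $t=1$ from the value at $t=1$. The left side becomes $x\,\mathbb E\,\mathrm{sign}(x+Z)=|x|-2|x|P(Z>|x|)$. The right side becomes $|x|-e_a(x)$. To obtain $a^+$, take the density proportional to $\varpi(x/2)$.

(2) By part (1), $b^\gamma O_{a^+}(b)\to0$ as $b\to\infty$. Since $\beta(b)\le\beta(0)$, this gives $B_\gamma<\infty$. It also shows that $a^+$ serves for all $b$ beyond some $\bar b$.

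Choose a grid $0=b_0<\dots<b_n=\bar b$ with $b_{i+1}^\gamma-b_i^\gamma\le\varepsilon'$. Choose $a_i$ with $O_{a_i}(b_i)\le\beta(b_i)+\varepsilon'$. Each $O_a$ is nonincreasing, so for $b\in[b_i,b_{i+1}]$,
$$b^\gamma O_{a_i}(b)\le(b_i^\gamma+\varepsilon')(\beta(b_i)+\varepsilon').$$
This is at most $B_\gamma+\varepsilon$ when $\varepsilon'$ is small.

(3) By equation (3), $|x|-e_a(x)$ extends to an entire function of exponential type at most $1$. After adding a suitable constant, it approximates $|x|$ with uniform error $O_a(0)$. Hence $\beta_*\le\beta(0)$.

Conversely, let $F$ be entire of type at most $1$ with uniform error $E<\infty$. Put $F_\varepsilon(x)=F((1-2\varepsilon)x)/(1-2\varepsilon)$. It grows linearly on $\mathbb R$. By the Paley–Wiener–Schwartz theorem, its Fourier transform is supported in $\{|\omega|\le1-2\varepsilon\}$. So $F_\varepsilon=F_\varepsilon*K$ for an even Schwartz function $K$ whose transform is supported in $\{|\omega|<1-\varepsilon\}$.

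Take $\nu$ from Lemma B.1 with $b=0$. Then $\nu*K=0$, so $\int F_\varepsilon\,d\nu=0$. It follows that
$$\beta(0)-\varepsilon\le\frac12\int(|x|-F_\varepsilon)\,d\nu\le\frac E{1-2\varepsilon}.$$
Hence $\beta(0)\le\beta_*$.

For any $a\in\mathcal A$, we have $\|e_a\|_\infty\le2O_a(0)$, because $e_a$ vanishes at infinity. The difference $e_a-e_{a^+}$ is a bounded entire function of type at most $1$. By Bernstein's inequality, its derivative is bounded by its supremum norm. So $e_a$ is Lipschitz with constant $C(1+O_a(0))$, where $C$ does not depend on $a$.

Removing the interval $(-b,b)$ therefore reduces half the oscillation of $e_a$ by at most $Cb(1+O_a(0))$. For $Cb<1$, this gives
$$\beta^\circ(b)\ge(1-Cb)\beta_*-Cb.$$
Thus $\beta^\circ(b)$ and $\beta(b)$ tend to $\beta_*$ as $b\to0$, and $B_\gamma>0$. Combined with $\beta(b)\le\min(\beta_*,C/b)$, which follows from part (1), this gives $B_\gamma\to\beta_*$ as $\gamma\to0$. ∎
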